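# Exact uniform error constants for the sparse grid histogram and for density estimation under periodic mixed smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse grid density estimator of mesh size $h$ has about $h^{-1}$ coefficients, yet varies over $h^{-d}$ grid cells. We determine the effect on the uniform error, for fixed $d\ge2$ as the sample size grows. For continuous densities, the random error of the piecewise constant sparse grid histogram obeys a law of the logarithm with an explicit constant. This constant grows like $\sqrt{\log d}$, whereas counting cells gives $\sqrt d$. We then find the exact asymptotic minimax risk in the uniform norm over periodic Sobolev balls of integer mixed smoothness $r\ge1$. Its constant is given by a variational formula, whose geometric factor we evaluate for $d=2$, as $d\to\infty$, and within a factor $2^{1/(4r)}$ for every $d$. For $r\ge2$, no linear estimator attains this risk.

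## Contents

1 Introduction
2 Sparse grid function spaces
3 Estimation of probability density functions
  3.1 Outline of proof
  3.2 The histogram
  3.3 The minimax upper bound
  3.4 The lower bounds
  3.5 The empirical error
  3.6 The constants
References

# 1 Introduction

A histogram of mesh size $h$ on the unit cube has $h^{-d}$ bins, too many to store or to fill with data unless $d$ is small. Roberts and Bolt [16] instead projected the $n$ data points onto a sparse grid space [4] of dimension $N\asymp h^{-1}|\log h|^{d-1}$. For densities in $H^2_{\rm mix}$ they outlined a proof that the $L^2$ error is of order $n^{-2/5}$, up to logarithms, in every dimension.

To locate modes or level sets, or to draw a confidence band, one needs the error at all points simultaneously. Here the full grid reappears. The estimator still takes $h^{-d}$ values, and their errors are correlated through thin boxes of many different shapes.

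For kernel and ordinary wavelet estimators, the exact size of the uniform random error was found by Stute [17], Giné and Guillou [10] and Giné and Nickl [11]. Exact minimax constants in the uniform norm are known for Hölder classes, through the work of Korostelev [13], Donoho [8], Korostelev and Nussbaum [14] and, in the anisotropic case, Bertin [1]. For univariate Sobolev classes, Tsybakov [19] found exact adaptive constants, and Lepski and Tsybakov [15] found exact testing constants. For mixed smoothness there are rates in integral norms [5, 7], and exact constants for uniform approximation without noise [6]. We know of no exact constant for the uniform statistical error in this setting.

In this article we obtain two such constants. First, for a continuous density $p$, the random error of the piecewise constant sparse grid histogram is asymptotic in probability to
$$\kappa_d\sqrt{2\|p\|_\infty N\log N/n},$$
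provided that $N\to\infty$ and $N\log N/n\to0$. Here $\kappa_2=\sqrt2$, $\kappa_d<\sqrt d$ for $d\ge3$, and $\kappa_d\sim\sqrt{\log d}$. Second, we find the smallest expected uniform error that any estimator can guarantee over a ball of the periodic space $H^r_{\rm mix}$. For $r=2$ it is asymptotic to a constant, which we identify, times $n^{-3/8}(\log n)^{(d-1)/2+3/8}$. For integer $r\ge2$, attaining this constant requires a nonlinear estimator.

Several ideas are borrowed. Constraints on partial energies and the resulting concave majorant come from the random energy models of Bovier and Kurkova [3] and Bolthausen and Kistler [2]. The use of optimal recovery follows Donoho [8], with Taikov's extremal kernel [18]. Truncated second moments of likelihood ratios are standard in detection theory [12].

# 2 Sparse grid function spaces

This section introduces the spaces and describes how their degrees of freedom are distributed among shapes. Throughout, $d\ge2$. Inequalities, maxima $\vee$ and minima $\wedge$ of vectors are taken coordinatewise, and $|z|=\sum_i z_i$. The letter $C$ denotes a constant independent of $n$.

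**Piecewise constant spaces.** In one dimension, let $\mathbb W_0$ be the constants, and let $\mathbb W_k$, $k\ge1$, be spanned by the Haar functions with supports of length $2^{1-k}$. For $k\in\mathbb N_0^d$ put $\mathbb W_k=\bigotimes_i\mathbb W_{k_i}$. The sparse grid space is
$$\mathbb S_j=\bigoplus_{|k|\le j}\mathbb W_k,\qquad N=\dim\mathbb S_j\asymp2^jj^{d-1}.$$
The reproducing kernel of any finite sum of the $\mathbb W_k$ equals the dimension of that sum on the diagonal, and is bounded by it everywhere.

**Shapes.** We call $k/j$ the shape of $\mathbb W_k$. Let $U$ be uniformly distributed on the simplex $\{u\ge0:|u|=1\}$. For an integer $J$, partition $[0,1]^d$ into *cells* $Q$ of side $1/J$, with lower and upper corners $Q^-$ and $Q^+$. We call these corners *grid points*, write $Q\le w$ for $Q^+\le w$, and put $\mu_Q=\Pr(U\in Q)$.

Let $N_Q$ be the total dimension of the $\mathbb W_k\subset\mathbb S_j$ with shape in $Q$. The dimensions of the layers $|k|=j-i$ decay geometrically in $i$, and for fixed $i$ the shapes in the layer become equidistributed. Hence
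$$N_Q/N\to\mu_Q\qquad(j\to\infty).\tag{1}$$

For $z\in[0,1]^d$, let $\mathcal B(z)$ be the set of measurable functions $b\ge0$ on the simplex such that
$$\mathbb E[b(U);\,U\le w]\le|w|-|z|\qquad\text{whenever } z\le w\le\mathbf 1.\tag{2}$$
Such a $b$ vanishes almost everywhere on $\{U\le z\}$. Also $\mathcal B(z)\subset\mathcal B(\mathbf 0)$. For $0<\gamma\le1/2$ define
$$\Phi_\gamma(z,z')=\sup_{b\in\mathcal B(z')}\mathbb E[b(U)^\gamma;\,U\le z].$$

**Lemma 1 (Rounding)**

(a) *Let $z,z'$ be grid points. Suppose that $e_Q\ge0$ and $\sum_{Q\le w}e_Q\le|w|-|z'|+4d/J$ for all grid points $w\ge z'$. Then*
$$\sum_{Q\le z}\mu_Q^{1-\gamma}e_Q^\gamma\le\Phi_\gamma(z,z')+C_dJ^{-\gamma/2}.$$

(b) *Let $z,z'\in[0,1]^d$ and $\eta>0$. For all large $J$ there are $e_Q\ge0$ with $\sum_Q\mu_Q^{1-\gamma}e_Q^\gamma\ge\Phi_\gamma(z,z')-\eta$ and the following properties. Call $Q$ active if $e_Q>0$. Every active cell has $\mu_Q>0$ and $0<Q_i^-<Q_i^+<z_i$ for all $i$. If $w$ is a grid point and $Q\le w$ for some active $Q$, then*
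$$\sum_{Q\le w}e_Q\le|w\vee z'|-|z'|-3d/J.\tag{3}$$

**Proof.** (a) Put $b=e_Q/\mu_Q$ on cells with $\mu_Q>0$. Rounding $w$ upwards shows that $b$ satisfies (2) for $z'$ with additive error $\varepsilon=5d/J$. We may assume $\varepsilon\le1$. The integral of $b$ over $\{U\le z'+\sqrt\varepsilon\,\mathbf 1\}$ is at most $(d+1)\sqrt\varepsilon$, so by Jensen's inequality this set contributes $O(\varepsilon^{\gamma/2})$. The restriction of $b$ to the complement, divided by $1+\sqrt\varepsilon$, lies in $\mathcal B(z')$.

(b) Take a nearly optimal $b\in\mathcal B(z')$, multiply it by $1-\delta$, and restrict it to the set where $\delta\mathbf 1\le U\le z-\delta\mathbf 1$ and $U\not\le z'+\delta\mathbf 1$. For small $\delta$ it remains nearly optimal. Let $J>3d/\delta^2$ and $e_Q=\mathbb E[b(U);U\in Q]$. Jensen's inequality gives the lower bound on the sum. For $w$ as stated, $|w\vee z'|-|z'|\ge\delta$, so the factor $1-\delta$ gives (3). ∎

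**Mixed derivative spaces.** Let $r\ge1$ be an integer. The periodic space $H=H^r_{\rm mix}$ on the unit cube has norm
$$\|f\|_H^2=\sum_{|\nu|_\infty\le r}\|D^\nu f\|_2^2=\sum_{k\in\mathbb Z^d}t(k)^{2r}|\hat f(k)|^2,$$
where $t(k)=\prod_it_1(k_i)$ and $t_1(m)^{2r}=\sum_{a=0}^r(2\pi m)^{2a}$. Put
$$\beta=\frac1{2r},\qquad\alpha=\frac{1-\beta}2,\qquad\theta=1-\frac\beta2 .$$
When working with $H$ we take $\gamma=\alpha/\theta$ and
$$\ell=\beta\log n,\qquad\tau=\Big(\frac n\ell\Big)^\beta,\qquad M=\frac{\ell^{d-1}}{\pi^d(d-1)!},\qquad\rho=\rho_n=M^{1/2}\Big(\frac\ell n\Big)^\alpha .$$
Thus $\rho^2=\tau M\ell/n=M\tau^{1-2r}$.

The shape of a frequency $k$ is the vector $u$ with $u_i=\log\max(1,|k_i|)/\ell$. Fix $T>1$, and let $F_Q$ be the set of $k$ with shape in $Q$ and $\tau/T<t(k)\le T\tau$. For large $n$ these sets partition the band $\tau/T<t(k)\le T\tau$. We write $f_Q$ for the part of $f$ with frequencies in $F_Q$, and $f_{\rm lo}$ for the part with $t(k)\le\tau/T$. For continuous $\varphi$,
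$$\sum_{k\in F_Q}\varphi\big(t(k)/\tau\big)=\tau M\Big(\mu_Q\int_{1/T}^T\varphi+o(1)\Big).\tag{4}$$

To see this, count the $k$ with $t(k)\le x\tau$. If $u_1+\dots+u_{d-1}\le1-\delta$, there are $(1+o(1))x\tau/(\pi\prod_{i<d}t_1(k_i))$ choices of $k_d$, and all but a fraction $o(1)$ of them give $|u|=1+o(1)$. The sum of $1/t_1(k_i)$, as $u_i$ ranges over an interval of length $a$, is $(a+o(1))\ell/\pi$. The remaining $k$ have $u_d\le\delta$, and counting $k_1$ first shows that there are $O(\delta\tau M)$ of them. Since the projected simplex has volume $1/(d-1)!$, equation (4) follows.

We also use the standard bound $\#\{k:t(k)\le x\}\le Cx(1+\log x)^{d-1}$ for $x\ge1$. With the Cauchy–Schwarz inequality it gives, for fixed $x>0$ and large $n$,
$$\sum_{t(k)>x\tau}|\hat f(k)|\le C_{d,r}\,x^{1/2-r}\rho\,\|f\|_H .\tag{5}$$
In dimension $d-1$ it gives
$$\#\{(k_l)_{l\ne i}:k\in F_Q\}\le C\tau Me^{-Q_i^-\ell}.\tag{6}$$

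For $\lambda>0$, let $K_{Q,\lambda}$ have Fourier coefficients $\big(1+(t(k)/(\lambda\tau))^{2r}\big)^{-1}$ on $F_Q$ and zero elsewhere. Put
$$I=\frac{\pi\beta}{\sin\pi\beta},\qquad c_r=\Big(\frac I{\beta^\beta(1-\beta)^{1-\beta}}\Big)^{1/2}.$$

**Lemma 2 (Recovery in one cell)** *Let $\eta>0$.*

(a) *Given $R$, there is a finite set $\mathcal L\subset(0,\infty)$ such that the following holds for large $n$ and all $A,E\in[0,R]$. If $\|f_Q\|_H\le A$ and*
$$|K_{Q,\lambda}*f(y)|\le(E\ell/n)^{1/2}\|K_{Q,\lambda}\|_2+2\rho/\ell\qquad(\lambda\in\mathcal L),$$
*then $|f_Q(y)|\le(c_r\mu_Q^{1/2}E^\alpha A^\beta+\eta)\rho$.*

(b) *Let $A,E,\mu_Q>0$. For large $T$ there is $g=aK_{Q,\lambda}$, with $0<a=O(\rho/(\tau M))$, such that*
$$\|g\|_H\le A+o(1),\qquad n\|g\|_2^2\le(E+o(1))\ell,\qquad g(0)\ge(c_r\mu_Q^{1/2}E^\alpha A^\beta-\eta+o(1))\rho .$$

**Proof.** The integrals over $(0,\infty)$ of $(1+x^{2r})^{-1}$, $(1+x^{2r})^{-2}$ and $x^{2r}(1+x^{2r})^{-2}$ are $I$, $(1-\beta)I$ and $\beta I$. Apply the Cauchy–Schwarz inequality to $f_Q-K_{Q,\lambda}*f$ and use (4). This gives
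$$|f_Q(y)|/\rho\le(\mu_QI)^{1/2}\Big(\sqrt{(1-\beta)E}\,\lambda^{1/2}+\sqrt\beta\,A\lambda^{1/2-r}\Big)+o(1).$$
By the weighted arithmetic–geometric mean inequality, the infimum of the main term over $\lambda$ is $c_r\mu_Q^{1/2}E^\alpha A^\beta$. This is continuous in $(A,E)$, so by compactness finitely many $\lambda$ suffice. This proves (a).

For (b), take $\lambda=((1-\beta)A^2/(\beta E))^\beta$, define $a$ by $a^2\tau M\mu_Q\lambda(1-\beta)I=E\ell/n$, and apply (4). ∎

To add the cells we use Hölder's inequality, in the form
$$\sum\mu_Q^{1/2}E_Q^\alpha A_Q^\beta\le\Big(\sum A_Q^2\Big)^{\beta/2}\Big(\sum\mu_Q^{1-\gamma}E_Q^\gamma\Big)^\theta\le\Big(\sum A_Q^2\Big)^{\beta/2}\Big(\sum E_Q\Big)^\alpha.\tag{7}$$
The first inequality is an equality when $A_Q^2$ is proportional to $\mu_Q^{1-\gamma}E_Q^\gamma$.

# 3 Estimation of probability density functions

Let $X_1,\dots,X_n$ be independent with density $p$ on the unit cube, and let $P_n$ be their empirical measure. The projection problem of Roberts and Bolt [16], posed in the piecewise constant space, is the following.

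**Problem 1** *Find $p_j\in\mathbb S_j$ such that $\int p_jf=\int f\,dP_n$ for all $f\in\mathbb S_j$.*

**Theorem 1 (Law of the logarithm)** *Let $p$ be continuous on $[0,1]^d$, and let $j=j_n\to\infty$ with $N\log N/n\to0$. Then, in probability,*
$$\frac{\|p_j-\mathbb Ep_j\|_\infty}{\sqrt{2\|p\|_\infty N\log N/n}}\to\kappa_d:=\Phi_{1/2}(\mathbf 1,\mathbf 0).$$

Now fix $L>1$, and let $\mathcal P$ be the set of probability densities in the periodic space $H$ with $\|p\|_H\le L$. Define
$$\Psi=\sup_{p\in\mathcal P}\|p\|_\infty^\alpha\big(L^2-\|p\|_H^2\big)^{\beta/2},\qquad\Lambda=\sup_{z,z'\in[0,1]^d}\big\{\Phi_\gamma(z,z')^\theta+\Phi_\gamma(z',z)^\theta\big\}.$$

**Theorem 2 (Exact minimax risk)** *Let $R_n=\inf_{\hat p}\sup_{p\in\mathcal P}\mathbb E\|\hat p-p\|_\infty$, with the infimum over all estimators. For fixed integers $d\ge2$ and $r\ge1$,*
$$\lim_{n\to\infty}R_n/\rho_n=2^{\alpha-1}c_r\Psi\Lambda .$$

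**Theorem 3 (Linear estimators)** *For any sequence of estimators of the form $\hat p(y)=n^{-1}\sum_ik_n(y,X_i)$,*
$$\liminf_{n\to\infty}\frac{\sup_{p\in\mathcal P}\mathbb E\|\hat p-p\|_\infty}{R_n}\ge2^{1-\beta/2}\beta^\beta(1-\beta)^{1-\beta}.$$
*The right side exceeds $1.04$ for $r\ge2$, and tends to $2$ as $r\to\infty$.*

The constants are governed by the largest coordinate of $U$. The distribution function of $S=d\max_iU_i$, familiar from Fisher's test of periodicity [9], is
$$V(s)=\sum_{i=0}^d(-1)^i\binom di\Big(1-\frac{is}d\Big)_+^{d-1},\qquad0\le s\le d .$$
Let $v$ be the right derivative of the least concave majorant of $V$ on $[0,d]$, and put $\Gamma(\gamma)=\int_0^dv^{1-\gamma}$.

**Proposition 1 (The constants)**

(a) *$\Phi_\gamma(\mathbf 1,\mathbf 0)=\Gamma(\gamma)$. In particular $\kappa_d=\int_0^d\sqrt v$, $\kappa_2=\sqrt2$, and $\kappa_d<\sqrt d$ for $d\ge3$.*

(b) *$\Gamma(\gamma)^\theta\le\Lambda\le2^{1/(4r)}\Gamma(\gamma)^\theta$. For $d=2$, $\Lambda=2^\alpha$.*

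(c) *As $d\to\infty$ with $r$ fixed, $\kappa_d\sim(\log d)^{1/2}$ and $\Lambda\sim(\log d)^\alpha$.*

**Remark 1** Numerically, $\kappa_3\approx1.706$ and $\kappa_{15}\approx2.5$, against $\sqrt{15}\approx3.9$. The theorems concern $n\to\infty$ with $d$ fixed, and give no guarantee at a particular sample size. Theorem 1 uses the constant diagonal of the Haar kernel and is not claimed for the piecewise linear spaces of [16]. Theorem 3 does cover that estimator. We make no claim about the cost of computing the estimators used for Theorem 2.

## 3.1 Outline of proof

A box with sides $e^{-z_i\ell}$ contains about $e^{(|w|-|z|)\ell}$ positions that can be distinguished by functions of shape at most $w$. So, at any point of that box, the noise in these shapes has energy at most $|w|-|z|$ in suitable units. This is condition (2). Conversely, a randomly placed spike that satisfies (2) strictly cannot be detected. The next two lemmas make these statements precise, for any sequence $\ell\to\infty$. They are proved in subsection 3.5.

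**Lemma 3 (Energy of the noise)** *Fix $m$, $s\ge0$ and $\varepsilon>0$. For each $n$, take at most $e^{s\ell}$ orthonormal systems $(\psi_i)$ in $L^2$, each with at most $m$ members, and with $\|\psi_i\|_\infty=o(\sqrt{n/\ell})$ uniformly. Then, for large $n$ and every bounded density $p$, with probability at least $1-Ce^{-\varepsilon\ell/2}$ all the systems satisfy*
$$\frac n\ell\sum_i\Big(\int\psi_i\,d(P_n-p)\Big)^2\le2\|p\|_\infty(s+\varepsilon).$$

**Lemma 4 (Undetectable spikes)** *Take $z,z',e_Q$ as in Lemma 1(b). For each $n$, let $p$ be a density and $y$ a random point. For active $Q$, let $\phi_{Q,y}$ be functions with mean zero under $p$. Suppose that the following hold uniformly.*

(i) *$\|\phi_{Q,y}\|_\infty\to0$ and $n\mathbb E_p\phi_{Q,y}^2\le(2e_Q+o(1))\ell$.*

(ii) *$n\mathbb E_p\phi_{Q,y}\phi_{Q',y'}\to0$ if $Q\ne Q'$, and also if $Q=Q'$ and $|y_i-y_i'|>e^{-(Q_i^--1/J)\ell}$ for some $i$.*

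(iii) *For an independent copy $y'$ of $y$ and every grid point $w\le z$,*
$$\Pr\big(|y_i-y_i'|\le e^{-w_i\ell}\text{ for all }i\big)\le Ce^{-(|w\vee z'|-|z'|)\ell}.$$

*Draw $y$, and then a sample of size $n$ from $p\,(1+\sum_Q\phi_{Q,y})$. The total variation distance between the law of this sample and that of a sample from $p$ tends to zero.*

The two boxes in $\Lambda$ arise as follows. Near a point, two densities may each carry a spike that the other explains as noise. Their difference then draws on the Sobolev norms of both.

## 3.2 The histogram

We prove Theorem 1. Here $\ell=j\log2\sim\log N$ and $\gamma=1/2$. Put $P=\|p\|_\infty$ and $\sigma=\sqrt{N\ell/n}$. Let $K$ be the reproducing kernel of $\mathbb S_j$, and $K_Q$ that of its part with shapes in $Q$.

For a grid point $w$, the orthonormal system $\big(K_Q(y,\cdot)/\sqrt{N_Q}\big)_{Q\le w,\,N_Q>0}$ takes at most $e^{|w|\ell}$ values as $y$ varies. Define $e_Q(y)$ by
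$$\Big(\int K_Q(y,\cdot)\,d(P_n-p)\Big)^2=2PN_Q\,e_Q(y)\,\ell/n,$$
with $e_Q(y)=0$ if $N_Q=0$. By Lemma 3, with probability tending to one, these numbers satisfy the hypothesis of Lemma 1(a) with $z'=\mathbf 0$ for every $y$. By (1),
$$|p_j(y)-\mathbb Ep_j(y)|\le\sqrt{2P}\,\sigma\sum_Q\sqrt{e_Q(y)N_Q/N}\le\sqrt{2P}\,\sigma\big(\kappa_d+C_dJ^{-1/4}+o(1)\big).$$
Since $J$ is arbitrary, this proves the upper bound.

For the lower bound, fix $0<\eta<1$, take $e_Q$ from Lemma 1(b) with $z=\mathbf 1$ and $z'=\mathbf 0$, and choose a cube $G$ on which $p\ge(1-\eta)P$. For active $Q$ and $y\in G$, put
$$g_{Q,y}=\Big(\frac{2e_Q\ell}{nN_Q}\Big)^{1/2}K_Q(y,\cdot),\qquad m_{Q,y}=\int g_{Q,y}\sqrt p,\qquad\phi_{Q,y}=\frac{g_{Q,y}}{\sqrt p}-m_{Q,y}.$$
The function $g_{Q,y}$ is $O(\sigma)$, and it is supported within distance $2e^{-Q_i^-\ell}=o(1)$ of $y$ in coordinate $i$. The quotient is taken to be zero off this support.

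Orthogonal projections are contractions, so $\int nm_{Q,y}^2\,dy=O(\ell/N)$. Hence all the $nm_{Q,y}^2$ are $O(\ell/N)$ on a subset of $G$ of measure at least $|G|/2$. Let $y$ be uniform on that subset. Since
$$\mathbb E_p\phi_{Q,y}\phi_{Q',y'}=\int g_{Q,y}g_{Q',y'}-m_{Q,y}m_{Q',y'},$$
Lemma 4 applies.

Perturbing the density as in that lemma changes the mean of $p_j(y)$ by
$$\sum_Q\int K(y,\cdot)\big(g_{Q,y}\sqrt p-m_{Q,y}\,p\big)=\sqrt{p(y)}\sum_Qg_{Q,y}(y)+o(\sigma).$$
Here we used the continuity of $p$, the Cauchy–Schwarz inequality and $\|K(y,\cdot)\|_2=\sqrt N$. By (1), this change is at least $\sqrt{2(1-\eta)P}\,(\kappa_d-\eta)\sigma+o(\sigma)$. The variance of $p_j(y)$ is $O(N/n)=o(\sigma^2)$. So the event
$$\|p_j-\mathbb E_pp_j\|_\infty\ge\sqrt{2(1-\eta)P}\,(\kappa_d-2\eta)\sigma$$
has probability tending to one for the perturbed sample. By Lemma 4 the same holds for a sample from $p$. Letting $\eta\to0$ proves Theorem 1. ∎

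## 3.3 The minimax upper bound

We return to the parameters associated with $H$. The class $\mathcal P$ is compact in the uniform norm. Fix $T$ and $J$. Take $\mathcal L$ from Lemma 2(a), common to all cells, with $\eta=J^{-d-1}$ and $R=2L+40d\sup_{\mathcal P}\|p\|_\infty$. Ignoring empty sets $F_Q$, put
$$E_Q(p,y)=\frac n\ell\max_{\lambda\in\mathcal L}\frac{|K_{Q,\lambda}*(P_n-p)(y)|^2}{\|K_{Q,\lambda}\|_2^2}.$$
The constant $C_1$ below depends only on $d$, $r$ and $L$.

**Problem 2** *Find all $p\in\mathcal P$ such that*
$$\|(P_n-p)_{\rm lo}\|_\infty\le C_1T^{-1/2}\rho,\tag{8}$$
*and such that for every $y$ there is a grid point $z$ with*
$$|p_Q(y)|\le2\rho/\ell,\quad|K_{Q,\lambda}*p(y)|\le2\rho/\ell\qquad\text{for }Q\not\le z,\ \lambda\in\mathcal L,\tag{9}$$
$$\sum_{Q\le w}E_Q(p,y)\le2\|p\|_\infty\big(|w|-|z|+4d/J\big)\qquad\text{for grid points }w\ge z.\tag{10}$$

Let $\hat p(y)$ be the midpoint of the largest and smallest values at $y$ of the solutions. If there is no solution, let $\hat p=(P_n)_{\rm lo}$. The conditions are closed jointly in $p$ and the data, and $\mathcal P$ is compact, so $\hat p$ is measurable and continuous in $y$.

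**The true density is a solution with probability tending to one.** All estimates here are uniform over $\mathcal P$. We use Bernstein's bound $\|\partial_if\|_\infty\le2\pi D\|f\|_\infty$ for a trigonometric polynomial of degree $D$ in $y_i$.

By this bound, the norm in (8) is at most twice the maximum over a regular net of at most $e^{(d+1)\ell}$ points. There are at most $C_{d,r}\tau M/T$ low frequencies. Apply Lemma 3 to the translates of their normalised Dirichlet kernel, with $\varepsilon=4/\beta$. For a suitable $C_1$, condition (8) then fails with probability $O(n^{-2})$.

Next we show that the large values of $p_Q$ are confined to few places. Let $f$ be $p_Q$ or $K_{Q,\lambda}*p$, and put $f_i^*(x)=\max\{|f(y)|:y_i=x\}$. We have $\|f\|_2\le L(\tau/T)^{-r}$. The Cauchy–Schwarz inequality in the other coordinates and (6) give
$$\int_0^1(f_i^*)^2\le C\rho^2e^{-Q_i^-\ell}.$$
So $\{f_i^*>\rho/\ell\}$ has measure at most $C\ell^2e^{-Q_i^-\ell}$. By (5), $\|f\|_\infty\le C\rho$, so $f_i^*$ has Lipschitz constant at most $C\rho e^{Q_i^+\ell}$. Consequently a maximal $e^{-Q_i^+\ell}$-separated subset of $\{f_i^*>2\rho/\ell\}$ has at most $C\ell^3e^{\ell/J}$ points.

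Let $Y_i$ consist of $0$ and all these points, as $Q$ and $f$ vary. This set is not random, and $\#Y_i\le e^{2\ell/J}$ for large $n$. Let $z(y)$ be the largest grid point $z$ with $\operatorname{dist}(y_i,Y_i)\le e^{-z_i\ell}$ for all $i$. Then (9) holds with $z=z(y)$.

For grid points $z\le w$, the set $\{y:z(y)\ge z\}$ has a net with spacings $e^{-(w_i+1/J)\ell}$ and at most $Ce^{(|w|-|z|+3d/J)\ell}$ points. Kernels belonging to different cells are orthogonal, and
$$\|K_{Q,\lambda}\|_\infty/\|K_{Q,\lambda}\|_2\le(\#F_Q)^{1/2}=o(\sqrt{n/\ell}).$$
Apply Lemma 3 for every choice of one $\lambda$ per cell. With probability tending to one, (10) holds on all these nets with $(3d+1)/J$ in place of $4d/J$. The case $z=\mathbf 0$, $w=\mathbf 1$ and Bernstein's bound show that each $E_Q(p,\cdot)$ is bounded by a constant everywhere. A second use of that bound shows that, for $Q\le w$, moving from the net to $y$ changes $E_Q$ by $O(e^{-\ell/J})$. So (10) holds for all $y$.

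**Any two solutions are close.** Let $p$ and $p'$ be solutions. By (5) and (8), both lie within $C\rho$ of $(P_n)_{\rm lo}$, so $\|p'\|_\infty=\|p\|_\infty+o(1)$.

The Fejér mean of $p$ of degree $\lfloor\ell\rfloor$ in each variable belongs to $\mathcal P$. It has no frequency in any $F_Q$, and it is within $o(1)$ of $p$ uniformly over $\mathcal P$. Applying the definition of $\Psi$ to it gives
$$\|p'\|_\infty^\alpha\Big(\sum_Q\|p_Q\|_H^2\Big)^{\beta/2}\le\Psi+o(1).\tag{11}$$

Fix $y$. Let $z,z'$ be the grid points for $p,p'$, and write $E_Q=E_Q(p,y)$ and $E_Q'=E_Q(p',y)$. We split $(p-p')(y)$ into five parts. The implied constants in the following list do not depend on $T$ or $J$.

1. Frequencies outside the sets $F_Q$ contribute $O(T^{-1/2}\rho)$, by (5) and (8).

2. Cells with $Q\not\le z$ and $Q\not\le z'$ contribute $o(\rho)$, by (9).

3. For $Q\le z\wedge z'$, apply Lemma 2(a) to $p-p'$ with $\sqrt E=\sqrt{E_Q}+\sqrt{E_Q'}$. By (10), both $\sum_{Q\le z}E_Q$ and $\sum_{Q\le z'}E_Q'$ are $O(1/J)$. By (7), these cells contribute $O(J^{-\alpha}\rho)$.

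4. For $Q\le z$ with $Q\not\le z'$, we have $p'_Q(y)=o(\rho)$. With $K=K_{Q,\lambda}$, write
$$K*p=K*(p-P_n)+K*(P_n-p')+K*p'.$$
By (9) for $p'$, Lemma 2(a) applies to $p$ itself with the same $E$, and $E^\alpha\le E_Q^\alpha+(E_Q')^\alpha$. The terms $E_Q^\alpha$ again contribute $O(J^{-\alpha}\rho)$. For the others use (7), (11), and Lemma 1(a) with $e_Q=E_Q'/(2\|p'\|_\infty)$. In all, these cells contribute at most
$$\big(2^\alpha c_r\Psi\,\Phi_\gamma(z,z')^\theta+O(J^{-\alpha/2})+o(1)\big)\rho .$$

5. Cells with $Q\le z'$ and $Q\not\le z$ give the same bound with $z$ and $z'$ exchanged.

So, for any $\delta>0$, large $T$ and $J$ give $\|p-p'\|_\infty\le(2^\alpha c_r\Psi\Lambda+\delta)\rho$ for all large $n$. When the true density is a solution, the error of $\hat p$ is at most half of this.

In the remaining event, which has probability $o(1)$, the error is $O(\rho)$ provided that the true density satisfies (8). That condition fails with probability $O(n^{-2})$, and the error is always $O(n)$. So this event adds $o(\rho)$ to the risk, and
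$$\limsup R_n/\rho_n\le2^{\alpha-1}c_r\Psi\Lambda .$$

## 3.4 The lower bounds

**Completion of the proof of Theorem 2.** The supremum $\Psi$ is approached by densities $q^2$, where $q$ is a strictly positive trigonometric polynomial and $\|q^2\|_H<L$. Indeed, take a Fejér mean of a nearly optimal density, mix in a little of the uniform density, and approximate the smooth square root of the result. Fix such a $q$, a small cube $G$ on which $q$ is close to $\|q\|_\infty$, and a number $A$ slightly less than $(L^2-\|q^2\|_H^2)^{1/2}/\|q\|_\infty$.

Fix $z,z'$ and $\delta>0$, and take $e_Q$ from Lemma 1(b). Put $E_Q=2e_Q$, and choose $A_Q$ with $\sum A_Q^2=A^2$ giving equality in the first part of (7). Let $g_1=\sum_Qg_Q$ be the sum of the functions from Lemma 2(b) over the active cells, or zero if there are none. Construct $g_2$ in the same way with $z$ and $z'$ exchanged. If all these approximations are close enough, then for large $n$
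$$\min_Gq\cdot\big(g_1(0)+g_2(0)\big)\ge\Big(2^\alpha c_r\Psi\big\{\Phi_\gamma(z,z')^\theta+\Phi_\gamma(z',z)^\theta\big\}-\delta\Big)\rho=:D.\tag{12}$$
We may assume $D>0$.

Let $g$ be a translate of $g_1$ or $g_2$. Then $\|g\|_\infty=O(\rho)$, and every frequency of $g$ has $\min_i|k_i|\ge e^{\ell/J}$. So, for large $n$, $qg$ has integral zero and is orthogonal to $q^2$ in $H$. Every derivative $D^\nu g$ with $|\nu|_\infty\le r$ and $\nu\ne r\mathbf 1$ tends to zero in $L^2$. Leibniz's rule therefore gives $\|qg\|_H\le\|q\|_\infty A+o(1)$. Hence $q^2\pm qg\in\mathcal P$.

Divide the $i$th side of $G$ into $\lceil e^{z_i\ell}\rceil$ equal parts. For $y$ uniform on $G$, let $y^{(1)}$ be the centre of the resulting box that contains $y$. Define $y^{(2)}$ in the same way from $z'$. Put
$$p^{(1)}=q^2+qg_1(\cdot-y^{(1)}),\qquad p^{(2)}=q^2-qg_2(\cdot-y^{(2)}),\qquad p^*=p^{(1)}+p^{(2)}-q^2 .$$
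The function $p^*$ is a density, though it need not belong to $\mathcal P$. The active cells of $g_1$ have $Q_i^+<z_i$, so $g_1(y-y^{(1)})=g_1(0)+o(\rho)$, and similarly for $g_2$. Thus
$$\|p^{(1)}-p^{(2)}\|_\infty\ge D-o(\rho).\tag{13}$$

Condition on $y^{(2)}$. We apply Lemma 4 with density $p^{(2)}$, random point $y^{(1)}$, and functions $qg_Q(\cdot-y^{(1)})/p^{(2)}$. Since $q^2/p^{(2)}=1+O(\rho)$ and $\rho\ell\to0$, the expectations in (i) and (ii) may be replaced by $L^2$ inner products of translates of the $g_Q$. This gives (i), and (ii) for distinct cells.

For a single cell, fix all coordinates of $k$ except $k_i$. The sequence $\hat g_Q(k)^2$ then has at most four monotone pieces and is $O(\rho^2/(\tau M)^2)$. Summation by parts and (6) give, for $0<|x_i|\le1/2$,
$$n\Big|\sum_k\hat g_Q(k)^2e^{2\pi\mathrm ik\cdot x}\Big|\le C\ell\,e^{-Q_i^-\ell}/|x_i| ,$$
which proves (ii). Finally, given $y^{(2)}$, the point $y$ is uniform on a box with sides comparable to $e^{-z_i'\ell}$, and $|y_i-y_i^{(1)}|\le e^{-z_i\ell}$. This gives (iii).

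So the joint law of $y^{(2)}$ and a sample from $p^*$ is within $o(1)$, in total variation, of that of $y^{(2)}$ and a sample from $p^{(2)}$. By symmetry the same holds with the index $1$. For any estimator, (13) gives
$$\min\big(\|\hat p-p^{(1)}\|_\infty,D\big)+\min\big(\|\hat p-p^{(2)}\|_\infty,D\big)\ge D-o(\rho).$$
Take expectations with the sample drawn from $p^*$. Each term on the left has expectation at most $\sup_{\mathcal P}\mathbb E\|\hat p-p\|_\infty+o(\rho)$. Hence $2R_n\ge D-o(\rho)$. Since $z,z'$ and $\delta$ are arbitrary, Theorem 2 follows. ∎

**Proof of Theorem 3.** Let $\bar R$ be the maximal risk of the linear estimator. Passing to a subsequence, we may assume $\bar R=O(\rho)$. Put $a=\beta/(1-\beta)$ and $\omega=2^\alpha c_r\Psi\,\Gamma(\gamma)^\theta$.

Construct $g_1$ as above, with $z=\mathbf 1$, $z'=\mathbf 0$, and $aA$ in place of $A$. For $y$ uniform on $G$, put $f=qg_1(\cdot-y)$. Then $f(y)\ge(a^\beta\omega-\delta)\rho$ and $q^2\pm f/a\in\mathcal P$. The bias at each of these two densities is at most $\bar R$, so by linearity
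$$\int k_n(y,x)f(x)\,dx\ge(a^\beta\omega-\delta)\rho-a\bar R=:B.\tag{14}$$

Given $y$, couple $X_i\sim q^2$ maximally with $X_i^\pm\sim q^2\pm f$, independently for different $i$. On $\{X_i\ne X_i^\pm\}$, both variables have subdensities at most $|f|\le\varepsilon q^2$, where $\varepsilon=O(\rho)$. Let $\xi$ be $k_n(y,\cdot)$ minus its mean under $q^2$, and let $\chi_i$ be independent Bernoulli variables of mean $\varepsilon$, independent of the sample. Then
$$\mathbb E\Big(\sum_i(\xi(X_i^\pm)-\xi(X_i))^2\Big)^{1/2}\le2\,\mathbb E\Big(\sum_i\chi_i\xi(X_i)^2\Big)^{1/2}\le C\sqrt\varepsilon\;\mathbb E\Big|\sum_i\xi(X_i)\Big|\le C\sqrt\varepsilon\,n\bar R .$$
The first step is stochastic domination. The second uses Jensen's inequality in the $\chi_i$, followed by the Marcinkiewicz–Zygmund inequality.

Let $\hat p^\pm$ be the estimates from the two perturbed samples. By symmetrisation, the last display shows that $\hat p^+(y)-\hat p^-(y)$ differs from its conditional mean by $o(\rho)$ in $L^1$. That mean is at least $2B$, by (14). If $B>0$, it follows that
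$$\sum_\pm\mathbb E\min\big(\|\hat p^\pm-q^2\|_\infty,2B\big)\ge2B-o(\rho).$$
By Lemma 4, each term on the left is at most $\bar R+o(\rho)$. So $\bar R\ge B-o(\rho)$, which is also true if $B\le0$. Letting $\delta\to0$ gives
$$\liminf\bar R/\rho\ge\frac{a^\beta}{1+a}\,\omega=\beta^\beta(1-\beta)^{1-\beta}\omega .$$
Theorem 2 and Proposition 1(b) complete the proof. ∎

## 3.5 The empirical error

**Proof of Lemma 3.** Put $P=\|p\|_\infty\ge1$. For a unit vector $a$, the function $\psi=\sum a_i\psi_i$ has variance at most $P$ and is $o(\sqrt{n/\ell})$. Bernstein's inequality gives
$$\Pr\Big(\int\psi\,d(P_n-p)>\sqrt{2P(s+3\varepsilon/4)\ell/n}\Big)\le e^{-(s+3\varepsilon/4-o(1))\ell}.$$
Take a union bound over the systems and over a sufficiently fine fixed net of unit vectors. ∎

**Proof of Lemma 4.** For a set $\mathcal S$ of active cells, put $\phi_y^{\mathcal S}=\sum_{Q\in\mathcal S}\phi_{Q,y}$, and let $\phi_y$ be the sum over all active cells. The likelihood ratio given $y$ is $L_y=\prod_i(1+\phi_y(X_i))$. Let $\Omega_y$ be the event that
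$$\sum_i\phi_y^{\mathcal S}(X_i)\le n\mathbb E_p\phi_y\phi_y^{\mathcal S}+\ell/J\qquad\text{for every }\mathcal S .$$
Under the perturbed density, this sum has mean $n\mathbb E_p\phi_y\phi_y^{\mathcal S}$ and variance $O(\ell)$. Let $Z$ be the average of $L_y1_{\Omega_y}$ over $y$. Chebyshev's inequality gives $\mathbb E_pZ\to1$.

It is enough to prove $\mathbb E_pZ^2\le1+o(1)$. For then $Z\to1$ in $L^2$. The average of $L_y$ is at least $Z$ and has mean one, so it tends to one in $L^1$, as required.

For a pair $y,y'$, let $\mathcal S$ be the set of active cells with $|y_i-y_i'|\le e^{-(Q_i^--1/J)\ell}$ for all $i$. Write $\phi=\phi_y$, $\phi'=\phi_{y'}$ and $\psi=\phi_y^{\mathcal S}$. By (ii), $n\mathbb E_p(\phi-\psi)\phi'=o(1)$. If $\mathcal S$ is empty, then
$$\mathbb E_pL_yL_{y'}=(1+\mathbb E_p\phi\phi')^n\le1+o(1).$$

Otherwise, the definition of $\Omega_y$ gives
$$\begin{aligned}\mathbb E_pL_yL_{y'}1_{\Omega_y}&\le\exp\big(n\mathbb E_p\phi\psi+\ell/J\big)\Big(\mathbb E_p(1+\phi)(1+\phi')e^{-\psi}\Big)^n\\&\le\exp\Big(n\mathbb E_p(\phi-\psi)\phi'+\tfrac n2\mathbb E_p\psi^2+\ell/J+o(\ell)\Big).\end{aligned}$$
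For the second line we expanded to second order. The linear terms have mean zero, and by (i) the terms of higher order contribute $o(\ell)$.

Let $w$ be the coordinatewise maximum of the corners $Q^+$, $Q\in\mathcal S$, and put $x=|w\vee z'|-|z'|$. By (i), (ii) and (3),
$$\tfrac n2\mathbb E_p\psi^2\le(x-3d/J+o(1))\ell .$$
By (iii), applied at $w-(2/J)\mathbf 1$, the pairs with this $\mathcal S$ have probability at most $Ce^{-(x-2d/J)\ell}$. Their contribution to $\mathbb E_pZ^2$ is therefore at most $e^{-(d-1)\ell/J+o(\ell)}$, which tends to zero. There are only finitely many sets $\mathcal S$, so the lemma follows. ∎

## 3.6 The constants

We prove Proposition 1.

(a) The function $v$ is positive and nonincreasing on $(0,d)$. Where $V$ touches its majorant, $V'=v$ almost everywhere. On each complementary interval $v$ is constant, and $V$ lies below the majorant with equality at the ends. So for Borel $\varphi\ge0$,
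$$\mathbb E[\varphi(v(S));\,S\le s]\le\int_0^s\varphi(v)\,v,\qquad\text{with equality for }s=d.\tag{15}$$

Put $b_*=1/v(S)$ and $F(w)=\mathbb E[b_*;U\le w]-|w|$. By (15), $F\le0$ on the diagonal. The function $F$ is continuous and symmetric, and
$$F(w\vee w')+F(w\wedge w')\ge F(w)+F(w').$$
Its maximisers are therefore closed under permutations and under $\vee$, so one of them lies on the diagonal. Hence $b_*\in\mathcal B(\mathbf 0)$. Also $\mathbb Eb_*^\gamma=\Gamma(\gamma)$, by (15).

Conversely, any $b\in\mathcal B(\mathbf 0)$ has $\mathbb E[b;S\le s]\le s$. As $v$ is nonincreasing, this implies $\mathbb E\,b\,v(S)^{1-\gamma}\le\Gamma(\gamma)$. Concavity gives
$$b^\gamma\le(1-\gamma)b_*^\gamma+\gamma\,b\,v(S)^{1-\gamma},$$
so $\mathbb Eb^\gamma\le\Gamma(\gamma)$.

For $d=2$ we have $V(s)=(s-1)_+$ and $v=1/2$, so $\Gamma(\gamma)=2^\gamma$. For $d\ge3$ we have $V'(d)=0$, so $v$ is not constant. Since $\int v=1$, Jensen's inequality gives $\kappa_d<\sqrt d$.

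(b) The choice $z=\mathbf 1$, $z'=\mathbf 0$ gives the lower bound. Let $b\in\mathcal B(z')$ be supported in $\{U\le z\}$, and let $b'\in\mathcal B(z)$ be supported in $\{U\le z'\}$. Their supports are essentially disjoint, and
$$\mathbb E[b;U\le w]\le\sum_i(w_i\wedge z_i-z_i')_+\le\sum_{i:\,z_i>z_i'}w_i .\tag{16}$$
The corresponding bound for $b'$ involves only the other coordinates. So $b+b'\in\mathcal B(\mathbf 0)$ and $\Phi_\gamma(z,z')+\Phi_\gamma(z',z)\le\Gamma(\gamma)$. This gives $\Lambda\le2^{1-\theta}\Gamma(\gamma)^\theta$.

Let $d=2$. If $z$ and $z'$ are comparable, one term in $\Lambda$ vanishes and the other is at most $2^\alpha$. Otherwise suppose $z_1>z_1'$ and $z_2<z_2'$, and put $s=z_1'+z_2$. The two supports have total probability at most $\min(s,2-s)$, and $\mathbb E(b+b')\le2-s$ by (16). Hölder's inequality gives
$$(\mathbb Eb^\gamma)^\theta+(\mathbb Eb'^\gamma)^\theta\le2^{\beta/2}\min(s,2-s)^{1/2}(2-s)^\alpha\le2^{\beta/2}\le2^\alpha .$$

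(c) Fix $0<\delta<1$, and put $s_\pm=(1\pm\delta)\log d$. The events $\{U_i>z_i\}$ have probabilities $(1-z_i)^{d-1}$. They are pairwise negatively correlated, because $(1-z_i-z_l)_+\le(1-z_i)(1-z_l)$. Chebyshev's inequality gives
$$\Pr(U\le z)\le\Big(\sum_i(1-z_i)^{d-1}\Big)^{-1}.\tag{17}$$
Thus $V(s_-)\le d^{-\delta+o(1)}$. As $V=0$ on $[0,1]$, we get $\sup v=\sup_sV(s)/s\le1/s_-$ for large $d$, and so $\Gamma(\gamma)\ge s_-^\gamma$.

On the other hand, $\Pr(S>s)\le de^{-s(1-1/d)}$. Uniformly for $b\in\mathcal B(\mathbf 0)$, Hölder's inequality gives
$$\mathbb E[b^\gamma;S>s_+]\le\sum_{i\ge0}\Pr(S>s_++i)^{1-\gamma}(s_++i+1)^\gamma=o(1).\tag{18}$$
Hence $\Gamma(\gamma)\le s_+^\gamma+o(1)$, and $\Gamma(\gamma)\sim(\log d)^\gamma$.

It remains to show that one of the two terms in $\Lambda$ is always negligible. If $\Pr(U\le z')<\delta$, then (18) and Hölder's inequality give $\Phi_\gamma(z',z)\le\delta^{1-\gamma}s_+^\gamma+o(1)$. Otherwise, by (17), at most $d^{1-\delta+o(1)}$ coordinates of $z'$ are below $s_-/d$. Then
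$$|z'\vee(s_+/d)\mathbf 1|-|z'|\le2\delta\log d+o(1),$$
and (2) and (18) give $\Phi_\gamma(z,z')\le(3\delta\log d)^\gamma+o(1)$. In either case the other term is at most $\Gamma(\gamma)^\theta$. Letting $\delta\to0$ proves $\Lambda\sim(\log d)^\alpha$. ∎

# References

[1] K. Bertin. Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes. *Bernoulli*, 10:873–888, 2004.

[2] E. Bolthausen and N. Kistler. On a nonhierarchical version of the generalized random energy model. *Ann. Appl. Probab.*, 16:1–14, 2006.

[3] A. Bovier and I. Kurkova. Derrida's generalized random energy models 2: models with continuous hierarchies. *Ann. Inst. H. Poincaré Probab. Statist.*, 40:481–495, 2004.

[4] H.-J. Bungartz and M. Griebel. Sparse grids. *Acta Numerica*, 13:147–269, 2004.

[5] G. Cleanthous, A. G. Georgiadis, and E. Porcu. Minimax density estimation on Sobolev spaces with dominating mixed smoothness. arXiv:1906.06835, 2019.

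[6] F. Cobos, T. Kühn, and W. Sickel. Optimal approximation of multivariate periodic Sobolev functions in the sup-norm. arXiv:1505.02636, 2015.

[7] L. Ding, L. Zou, W. Wang, S. Shahrampour, and R. Tuo. High-dimensional non-parametric density estimation in mixed smooth Sobolev spaces. arXiv:2006.03696, 2020.

[8] D. L. Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields*, 99:145–170, 1994.

[9] R. A. Fisher. Tests of significance in harmonic analysis. *Proc. Roy. Soc. London A*, 125:54–59, 1929.

[10] E. Giné and A. Guillou. Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 38:907–921, 2002.

[11] E. Giné and R. Nickl. Uniform limit theorems for wavelet density estimators. *Ann. Probab.*, 37:1605–1646, 2009.

[12] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York, 2003.

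[13] A. P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.*, 38:737–743, 1993.

[14] A. Korostelev and M. Nussbaum. The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli*, 5:1099–1118, 1999.

[15] O. V. Lepski and A. B. Tsybakov. Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probab. Theory Related Fields*, 117:17–48, 2000.

[16] S. G. Roberts and S. Bolt. A note on the convergence analysis of a sparse grid multivariate probability density estimator. *ANZIAM J.*, 50:C858–C870, 2009.

[17] W. Stute. The oscillation behavior of empirical processes: the multivariate case. *Ann. Probab.*, 12:361–379, 1984.

[18] L. V. Taikov. Kolmogorov-type inequalities and the best formulas for numerical differentiation. *Math. Notes*, 4:631–634, 1968.

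[19] A. B. Tsybakov. Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.*, 26:2420–2469, 1998.
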